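# Plug-and-Play Rejection of Sinusoidal Disturbances in a DC-DC Buck Converter With ZIP Load: When the Internal Model Must Be Doubled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy shaping control regulates an averaged buck converter with ZIP load for every capacitance and every power line, provided that $RP<v_\star^2$. This paper determines the cost of keeping this plug-and-play property when a constant and $N$ sinusoids must be rejected exactly and the converter parameters have a tolerance. The controllers considered are smooth, time-invariant, possibly nonlinear, and locally exponentially stabilizing. The internal model principle asks for $2N+1$ states. Firstly, it is shown that $4N+1$ are necessary if the line current is not measured, or if the line ends in a capacitor of arbitrary size. In these cases no finite order suffices without the inductor current. Secondly, a linear controller attains $4N+1$ and, with duty ratio saturation ignored, keeps the energy shaping estimate of the domain of attraction. Thirdly, the adaptive energy shaping controller of He et al. is shown to lack the property whenever its observer models a constant load disturbance. Lastly, for the linearized model under linear voltage-only controllers of unrestricted order, the best decay rate of the error caused by a sinusoid is exactly $t^{-(1-\delta/\pi)}$, where $\delta$ is the phase tolerance of the inductor branch.

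**Index Terms:** DC-DC buck converter, ZIP load, energy shaping, internal model principle, fundamental limitations.

## I. Introduction

### A. Literature review

A converter in a DC distribution system does not know how much capacitance, or which line, will be connected to it. A ZIP load (constant impedance, current and power in parallel) adds a negative incremental conductance to this uncertainty.

For constant disturbances, passivity handles both difficulties. Shifted energy functions give domains of attraction when the resistive part of the load dominates its constant power part [2]. Integral action that preserves the port-Hamiltonian structure is developed in [3], and passivity-based controllers for DC networks are given in [4], [5]. The restriction on the load is relaxed in [6], [7].

For time-varying disturbances, [5] and [7] prove local input-to-state stability, which bounds the error without removing it. Exact rejection is obtained in [8] by output regulation theory. He et al. [1] design an energy shaping controller (ESC) for a buck converter with a power line and estimate its domain of attraction. Their stability condition does not involve the capacitance or the line. To reject unknown disturbances from an exosystem, they add three observers. The resulting adaptive ESC (AESC) uses three sensors and nine nominal parameters, and its stability is established locally. They name control without a current sensor as future work.

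The classical lower bound on the order of a regulator is the internal model principle [9]: one regulated output needs one copy of the exosystem. Regulators of minimal order are studied in [10], [11]. For a passive plant with collocated input and output, one copy suffices [12]. The voltage of a buck converter is not collocated with its duty ratio.

Two ideas used below are known. Stability against all passive loads forces passivity [13]. Also, the passivity of an inverter with resonant control depends on the phase of its resonant terms [14], [15]. To the best of our knowledge, neither idea has been used to derive a bound on the controller order beyond that of [9].

### B. Contribution

This paper asks how far the AESC can be improved if exact rejection and the robustness of the ESC are both required. A controller with both properties is called a plug-and-play regulator (Definition 1). The contributions are as follows.

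1) The least order of such a regulator is found for each sensor set that includes the voltage (Table I). One entry is attained only under a restriction on the tolerance. The lower bounds cover nonlinear controllers, and they hold even if the ZIP load is fixed and known.

2) The AESC is shown to be destabilized by a large enough capacitance for all gains, if its observer models a constant load disturbance. A controller of order $4N+1$ is free of this defect. It needs two sensors, the frequencies, and upper bounds on $L_1/E$ and $r/E$.

3) Voltage-only linear controllers of infinite order can reject a sinusoid, but only at a polynomial rate. The optimal exponent is found for the linearized model.

**Table I.** Least order of a plug-and-play regulator for a constant and $N\ge1$ sinusoids, under Assumption 1.

| Measured signals | Stiff port | Capacitive port |
|---|---|---|
| voltage | none exists | none exists |
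| voltage, line current | $2N+1$ (†) | none exists |
| voltage, inductor current | $4N+1$ | $4N+1$ |
| all three | $2N+1$ | $4N+1$ |

(†) This is always a lower bound. It is attained if $r/E$ and $L_1/r$ each vary by a factor of at most two.

Section II states the problem. Section III proves Table I and treats the AESC. Section IV treats voltage-only control. Section V gives numerical values, and Section VI concludes.

## II. System model and problem formulation

### A. System model

The averaged model of [1], with the port voltage $x_4$ written out, is

$$
\begin{aligned}
L_1\dot x_1&=-rx_1+E\mu-x_2+d_1,\\
C\dot x_2&=x_1-\frac{x_2}{R}-\frac{P}{x_2}-I-x_3+d_2,\\
L_2\dot x_3&=x_2-R_2x_3-x_4+d_3 .
\end{aligned}\tag{1}
$$

Here $x_1$ is the inductor current, $x_2>0$ the capacitor voltage, $x_3$ the line current and $\mu$ the duty ratio. The load is $(R,P,I)$. Two terminations of the line are considered.

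- At a *stiff port*, $x_4$ is a constant. This is the setting of [1], where the port voltage is counted in $d_3$.
- At a *capacitive port*, $C_2\dot x_4=x_3-I_2$ with $I_2$ constant.

Each disturbance belongs to the space $\mathcal D$ spanned by $1$, $\cos\omega_it$ and $\sin\omega_it$, where $0<\omega_1<\dots<\omega_N$ are known and $N\ge1$.

Fix a reference $v_\star>0$, a load with $RP<v_\star^2$, a duty ratio $\mu^\star\in(0,1)$ and a line current $x_3^\star$, equal to $I_2$ at a capacitive port. Put

$$x_1^\star=\frac{v_\star}{R}+\frac{P}{v_\star}+I+x_3^\star,\qquad x_2^\star=v_\star,\qquad x_4^\star=v_\star-R_2x_3^\star .$$

This point is an equilibrium when $E\mu^\star=rx_1^\star+v_\star$ and a stiff port is held at $x_4^\star$. A mismatch in either relation is a constant and is included in $d$.

With $e=x-x^\star$, $u=\mu-\mu^\star$, $\ell=L_1/E$ and $\rho=r/E$, the error system is

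$$
\begin{aligned}
\ell\dot e_1&=-\rho e_1+u-(e_2-d_1)/E,\\
C\dot e_2&=e_1-h(e_2)-e_3+d_2,\\
L_2\dot e_3&=e_2-R_2e_3-e_4+d_3,
\end{aligned}\tag{2}
$$

with $e_4=0$ or $C_2\dot e_4=e_3$. The load enters through

$$h(e_2)=\Big(\frac1R-\frac{P}{v_\star(v_\star+e_2)}\Big)e_2,\qquad g:=h'(0)>0 .$$

As in [1], saturation of $\mu$ is ignored. This does not affect local statements while the steady-state duty ratio stays inside $(0,1)$.

### B. Problem formulation

**Assumption 1.** The converter $(L_1,r,E)$ lies in a compact set $\Theta\subset(0,\infty)^3$. The corresponding points $(\ell,\rho)$ do not all lie on one straight line.

Every tolerance box satisfies this assumption. So do any three converters with non-collinear pairs $(L_1,r)$ that satisfy $E\mu^\star=rx_1^\star+v_\star$. The lower bounds therefore hold even if all converters share the operating point exactly.

A controller of order $n$ is a system

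$$\dot\xi=F(\xi,y),\qquad u=U(\xi,y),\qquad \xi\in\mathbb R^n, \tag{3}$$

where $F$ and $U$ are $C^1$ and vanish at the origin. The measurement $y$ contains $e_2$ and possibly $e_1$ and $e_3$.

**Definition 1.** Fix the type of port. The controller (3) is a *plug-and-play regulator* if the following hold for every converter in $\Theta$ and all $C,L_2,R_2>0$ (and all $C_2>0$ at a capacitive port).

- **(R1)** With $d=0$, the Jacobian of the closed loop at the origin is Hurwitz.
- **(R2)** $e_2(t)\to0$ for all sufficiently small initial states and sufficiently small $d\in\mathcal D^3$.

## III. Lower bounds, controller design and stability analysis

The argument has three steps.

1. Stability and rejection are expressed through one characteristic function.
2. Large capacitors and stiff lines are used to constrain the controller.
3. Controllers that meet the resulting bounds are constructed.

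### A. The characteristic function

Let $a(s)$ be the characteristic polynomial of $\partial F/\partial\xi$ at the origin. It is monic of degree $n$. The linearized controller is

$$u=-\frac{b_1e_1+b_2e_2+b_3e_3}{a},$$

where the $b_k$ are real polynomials of degree at most $n$, and $b_k=0$ if $e_k$ is not measured. Define

$$z=\ell s+\rho,\qquad p=az+b_1,\qquad q=p+b_3,\qquad m=a/E+b_2 .$$

Both $p$ and $q$ have degree $n+1$. The line admittance is $W=1/(L_2s+R_2)$ at a stiff port and $W=1/(L_2s+R_2+1/(C_2s))$ at a capacitive port. Eliminating $e_1$ and $e_3$ from the linearization of (2) gives

$$\Delta\,e_2=\frac aE\,d_1+p\,d_2-qW\,d_3,\qquad \Delta:=m+p\,(Cs+g)+qW. \tag{4}$$

Up to a constant factor, the closed-loop characteristic polynomial is $\Delta$ times the denominator of $W$, which is a Hurwitz polynomial. Hence (R1) holds exactly when $\Delta$ has no zero in $\operatorname{Re}s\ge0$.

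The first lemma is the internal model principle for this circuit.

**Lemma 1.**

(a) For a plug-and-play regulator, $a(0)=0$. At each $\pm j\omega_i$, the polynomials $a,b_1,b_3$ vanish and $b_2$ does not.

(b) Let a linear controller satisfy (R1), and let $a,b_1,b_3$ vanish at $0$ and at all $\pm j\omega_i$. Then for every $d\in\mathcal D^3$ the nonlinear closed loop has a steady-state solution with $e_2\equiv0$. This solution is linear in $d$, and deviations from it obey the undisturbed closed loop. In particular, (R2) holds.

*Proof:* (a) Apply $\varepsilon\cos\omega t$ to one channel, with $\omega\in\{0,\omega_1,\dots,\omega_N\}$. By (R1) and the implicit function theorem for the period map, there is a small periodic solution that is $C^1$ in $\varepsilon$. Its derivative at $\varepsilon=0$ is the periodic response of the linearization.

The component $e_2$ is periodic and tends to zero by (R2), so it vanishes identically. By (4), $a$, $p$ and $qW$ therefore vanish at $j\omega$. Since $W(j\omega_i)\ne0$, also $b_1(j\omega_i)=b_3(j\omega_i)=0$. Finally, $b_2(j\omega_i)=\Delta(j\omega_i)\neq0$.

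(b) By (4), the steady-state response of the linearization has $e_2\equiv0$. The only nonlinearity is $h(e_2)$, and $h(0)=0$. So this response also solves the nonlinear loop, and subtracting it removes $d$. ∎

The second lemma is the angle of arrival rule for root loci.

**Lemma 2.** Let $f_0,f_1$ be analytic near a point $s_0$ of the imaginary axis. Suppose that $f_0(s_0)\ne0$ and

$$f_1(s)/f_0(s_0)=c\,(s-s_0)^\nu+\cdots,\qquad c\ne0,\quad \nu\ge1 .$$

Then $f_0+\lambda f_1$ has a zero with positive real part for all large $\lambda>0$, unless either $\nu=1$ and $\operatorname{Re}c\ge0$, or $\nu=2$ and $c$ is real and positive.

*Proof:* Put $s=s_0+\lambda^{-1/\nu}\zeta$. Then $(f_0+\lambda f_1)/f_0(s_0)\to1+c\zeta^\nu$ locally uniformly in $\zeta$. Outside the two listed cases, the limit has a zero with $\operatorname{Re}\zeta>0$. Hurwitz's theorem on zeros of limits gives the claim. ∎

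### B. Lower bound on the controller order

**Proposition 1.** Under Assumption 1, every plug-and-play regulator has $n\ge2N+1$. Suppose in addition that the line current is not measured, or that the port is capacitive. Then

(i) $s\prod_{i=1}^N(s^2+\omega_i^2)^2$ divides $a(s)$, so that $n\ge4N+1$;

(ii) the regulator must measure the inductor current.

*Proof:* The bound $2N+1$ follows from Lemma 1(a).

Fix $s_0=j\omega_i$ and a converter in $\Theta$. By Lemma 1(a), $a$, $p$ and $q$ vanish at $s_0$, and $m(s_0)=b_2(s_0)\ne0$.

*Step 1: stiff lines.* Replacing $(L_2,R_2,C_2)$ by $(L_2/\lambda,R_2/\lambda,\lambda C_2)$ multiplies $W$ by $\lambda$. Apply Lemma 2 with $f_0=m+p(Cs+g)$ and $f_1=qW$. By (R1), one of its two exceptional cases holds for every line.

At a stiff port, $W(s_0)$ can be any point of the open fourth quadrant. At a capacitive port, it can be any point of the open right half-plane. Its argument can thus be varied, which excludes $\nu=2$. Hence $q$ has a simple zero at $s_0$, and

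$$\eta:=\frac{q'(s_0)}{b_2(s_0)}$$

satisfies $\operatorname{Re}(\eta W(s_0))\ge0$ for every line. Letting $W(s_0)\to-j$ gives $\operatorname{Im}\eta\ge0$. At a capacitive port we can also let $W(s_0)\to j$, so there $\operatorname{Im}\eta=0$.

*Step 2: large capacitors.* Apply Lemma 2 with

$$\lambda=C,\qquad f_0=m+pg+qW,\qquad f_1=sp. \tag{5}$$

If the line current is not measured, then $p=q$, so $\nu=1$ and $c=j\omega_i\eta$. This gives $\operatorname{Im}\eta\le0$. Under either hypothesis of the proposition, $\eta$ is therefore real.

*Step 3: tolerance.* Since $a(s_0)=0$,

$$\eta=\frac{a'(s_0)}{b_2(s_0)}\,(\rho+j\omega_i\ell)+\frac{b_1'(s_0)+b_3'(s_0)}{b_2(s_0)} .$$

Both fractions depend only on the controller. Thus $\operatorname{Im}\eta$ is an affine function of $(\ell,\rho)$ that vanishes at three non-collinear points, so its coefficients vanish. The coefficient of $\rho$ is $\operatorname{Im}(a'/b_2)(s_0)$, and that of $\ell$ is $\omega_i\operatorname{Re}(a'/b_2)(s_0)$. Hence $a'(s_0)=0$. As $a$ is real and $a(0)=0$, this proves (i).

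*Step 4: the sensor.* Suppose that $b_1=0$. Then $p=az$ has a zero of order at least two at $s_0$. By Lemma 2 with (5), the order is exactly two, and

$$\frac{j\omega_i\,a''(s_0)}{2b_2(s_0)}\,(\rho+j\omega_i\ell)>0$$

for every converter in $\Theta$. All points $(\ell,\rho)$ then lie on one ray, contrary to Assumption 1. This proves (ii). ∎

**Remark 1.** When $b_3=0$, the controlled converter presents the admittance $m/p$ to the capacitor. Rejection gives this admittance a pole at $j\omega_i$ with residue $1/\eta$, and stability for all circuits forces the residue to be real. At $s=0$ it is real automatically, which is why integral action escapes the doubling. At $j\omega_i$, with a single copy of the exosystem, its phase moves with $L_1$ and $r$.

**Remark 2.** The proof uses arbitrarily large $C$ and arbitrarily stiff lines, that is, arbitrarily many identical capacitors or lines in parallel. It gives no bound when these parameters have a known compact range. It also does not cover time-varying or nonsmooth controllers, or those whose equilibrium is not exponentially stable.

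### C. Further discussion on the AESC

The feedback gains of the ESC in [1] do not involve $C$, and its stability proof is valid for every $C$. The observers remove this property.

**Proposition 2.** Consider the AESC of [1], with any gains for which the nominal closed loop has a Hurwitz Jacobian. Suppose that its exosystem for $d_2$ generates the constants, as in the simulations and experiments of [1]. If all other parameters keep their nominal values, the equilibrium is unstable for all sufficiently large $C$.

*Proof:* Three facts about the AESC are used.

1. It has the form (3).
2. One of its states obeys $\dot x_c=-\alpha e_2$, with $\alpha>0$.
3. For a constant $d_2$, the nominal loop has an equilibrium that depends smoothly on $d_2$, at which the estimates are exact and $x_c=0$.

Let $\Delta^0$ be the nominal characteristic function. By (4) and the second fact, the transfer function from $d_2$ to $x_c$ is $-\alpha p/(s\Delta^0)$. By the third fact, it vanishes at $s=0$. So $p$ has a zero of order at least two there.

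Adding $\lambda$ to the capacitance gives $\Delta=\Delta^0+\lambda sp$. Here $\Delta^0(0)\ne0$, and $sp$ vanishes to order at least three. Lemma 2 gives an eigenvalue with positive real part for all large $\lambda$. ∎

### D. Controller with two copies and its domain of attraction

For $\gamma>0$, define

$$M_0(s)=\gamma\sum_{i=1}^N\frac{2s}{s^2+\omega_i^2},\qquad M(s)=\frac\gamma s+M_0(s).$$

Consider the controller

$$u=-k\,(1+M_0)\big[e_1+\kappa\,(1+M)\,e_2\big],\qquad k,\kappa>0. \tag{6}$$

Its two blocks have orders $2N$ and $2N+1$. Cascaded resonant voltage and current loops are familiar from inverter control [16]. Proposition 1 shows that the repetition in (6) cannot be avoided, and the next result shows that it suffices.

We use the Meyer–Kalman–Yakubovich lemma [17, Sec. 3.5] in the following form, which does not require minimality. If $A$ is Hurwitz and $\operatorname{Re}\,c^T(j\omega\mathbb I-A)^{-1}b\ge\epsilon/(1+\omega^2)$ for some $\epsilon>0$ and all real $\omega$, then there is $Q=Q^T>0$ with $A^TQ+QA<0$ and $Qb=c$.

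**Proposition 3.** Let $\ell\le\bar\ell$ and $\rho\le\bar\rho$ on $\Theta$. Choose any $\kappa,\gamma>0$ and

$$k>\bar\rho\Big(1+\frac{\gamma}{2\omega_1}\Big)+\bar\ell\,(2\omega_N+7N\gamma). \tag{7}$$

Then (6) is a plug-and-play regulator for both types of port and for every load with $RP<v_\star^2$.

Moreover, each converter has a positive definite quadratic form $S$ in $w=(e_1,\xi)$, independent of the capacitor, load and line, with the following property. Let $d\in\mathcal D^3$ have any amplitude, let tildes denote deviations from the steady state of Lemma 1(b), and put

$$H_d=S(\tilde w)+\tfrac12Ce_2^2+\tfrac12L_2\tilde e_3^2+\tfrac12C_2\tilde e_4^2,$$

omitting the last term at a stiff port. Every solution with

$$\sqrt{\frac2C\,H_d(0)}<v_\star-\frac{RP}{v_\star} \tag{8}$$

stays in this domain and converges to the steady state.

*Proof:* *Step 1: poles of the admittance.* Put $K_1=k(1+M_0)$ and $\Pi=\prod_i(s^2+\omega_i^2)$, so that $a=s\Pi^2$. With $d_1=0$, the first equation of (2) and the controller (6) form a linear system with state $w$, input $-e_2$ and output $e_1$. Its transfer function is

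$$Y=\frac{1/E+\kappa K_1(1+M)}{z+K_1}.$$

Its characteristic polynomial is proportional to $p=s\Pi\cdot\big[\Pi\,(z+K_1)\big]$.

The polynomial in brackets is Hurwitz. Indeed, $\operatorname{Re}(z+K_1)\ge\rho+k$ in the closed right half-plane away from $\pm j\omega_i$, and $\Pi M_0$ does not vanish at those points. The remaining eigenvalues $0$ and $\pm j\omega_i$ are simple. The residue of $Y$ is $\kappa\gamma k/(\rho+k)$ at $0$ and $\kappa\gamma$ at $\pm j\omega_i$. All residues are therefore positive, for every converter.

*Step 2: real part.* For $\omega>0$ different from the $\omega_i$, write $M_0(j\omega)=jX$, so that

$$X=\gamma\sum_i\frac{2\omega}{\omega_i^2-\omega^2},\qquad M(j\omega)=j\Big(X-\frac\gamma\omega\Big).$$

Direct multiplication gives

$$|z+K_1|^2\operatorname{Re}Y=\frac{\rho+k}{E}+\kappa k\Big[k(1+X^2)+\rho(1-X^2)+\rho\gamma\frac X\omega+\ell\,(2\omega X-\gamma)\Big].$$

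The last three terms in the bracket are bounded as follows.

- Clearly $1-X^2\ge-(1+X^2)$.
- Since $X>0$ for $\omega<\omega_1$, we have $X/\omega\ge-(1+X^2)/(2\omega_1)$ for all $\omega$.
- For $\omega\le2\omega_N$, we have $2\omega|X|\le2\omega_N(1+X^2)$. For $\omega>2\omega_N$, we have $2\omega|X|\le16N\gamma/3$. Hence $2\omega X-\gamma\ge-(2\omega_N+7N\gamma)(1+X^2)$.

By (7), the bracket is at least a positive constant times $1+X^2$. Also,

$$|z+K_1|^2=(\rho+k)^2+(\omega\ell+kX)^2\le\text{const}\cdot(1+\omega^2)(1+X^2).$$

Therefore $\operatorname{Re}Y(j\omega)\ge\epsilon/(1+\omega^2)$ for some $\epsilon>0$.

*Step 3: storage function.* Split $w$ into the part $w_0$ belonging to the imaginary eigenvalues and the stable part $w_s$. Accordingly, write $Y=Y_0+Y_s$.

The first subsystem is minimal and has positive residues. In suitable coordinates it is therefore $\dot w_0=Jw_0-b_0e_2$, with output $b_0^Tw_0$ and $J=-J^T$. Since $\operatorname{Re}Y_0=0$ on the imaginary axis, $Y_s$ satisfies the bound of Step 2, by continuity for all real $\omega$. Let $Q$ be given by the Meyer–Kalman–Yakubovich lemma for the second subsystem, and put $S=\frac12|w_0|^2+\frac12w_s^TQw_s$. Then, for some $\epsilon'>0$,

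$$\dot S\le-e_1e_2-\epsilon'|w_s|^2 .$$

*Step 4: convergence.* For the undisturbed loop, (2) now gives

$$\dot H_d\le-e_2h(e_2)-R_2e_3^2-\epsilon'|w_s|^2. \tag{9}$$

In the domain (8), $|e_2|<v_\star-RP/v_\star$, so $e_2h(e_2)>0$ for $e_2\neq0$. The compact sublevel sets of $H_d$ in this domain are thus invariant.

On an invariant set where $\dot H_d=0$, we have $e_2=e_3=0$ and $w_s=0$. Then (2) gives $e_1=e_4=0$. Hence $b_0^Tw_0\equiv0$, and $w_0=0$ by observability. LaSalle's principle gives convergence.

The same argument with $ge_2$ in place of $h(e_2)$ proves (R1). Finally, $a$ and $b_1=aK_1$ vanish at $0$ and $\pm j\omega_i$, and $b_3=0$. Lemma 1(b) gives (R2) and transfers the conclusion to the disturbed loop. ∎

**Remark 3.** Step 4 follows the shifted energy argument of [1], [2], and (8) has the same radius as the estimate in [1]. There the estimate assumes known disturbances and exact parameters. Here it holds for unknown disturbances and the true parameters. The offsets $x_1^\star$ and $\mu^\star$ need not be known either, since errors in them only add constants to $d_1$ and $d_2$.

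### E. Controller with one copy

The two remaining entries of Table I show that the additional hypothesis of Proposition 1 is needed. Consider the controller of order $2N+1$

$$u=-k_1e_1+k_3e_3-(1+\tau s)M(s)\,e_2,\qquad \tau>0. \tag{10}$$

**Proposition 4.** At a stiff port, (10) is a plug-and-play regulator if, on $\Theta$,

$$0\le\rho+k_1-k_3\le\ell/\tau\le\rho+k_1. \tag{11}$$

Such gains always exist. If $\rho$ and $\ell/\rho$ each vary by a factor of at most two, they exist with $k_1=0$.

*Proof:* Here $a=s\Pi$, $b_1=k_1a$ and $b_3=-k_3a$. At the zeros of $a$, we have $\Delta=b_2\ne0$. Elsewhere,

$$\frac{\Delta}{a\,(1+\tau s)}=M+\frac1{E(1+\tau s)}+\frac{z+k_1}{1+\tau s}(Cs+g)+\frac{z+k_1-k_3}{1+\tau s}\,W .$$

Let $s\neq0$ lie in the closed first quadrant. Then $\arg(s+c)$ lies in $[0,\pi/2]$ and is nonincreasing in $c\ge0$. By (11), the fraction multiplying $Cs+g$ has its argument in $[-\pi/2,0]$, and the fraction multiplying $W$ has its argument in $[0,\pi/2]$. Also $\arg(Cs+g)\in[0,\pi/2]$ and $\arg W\in[-\pi/2,0]$.

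All four terms thus have nonnegative real part, and the second has positive real part. By conjugate symmetry, (R1) holds. Lemma 1(b) gives (R2).

To satisfy (11) in general, take $\tau=\min\ell/\rho$ and $k_1=k_3=\max\ell/\tau$. Under the factor-two condition, take $\tau=\max\ell/\rho$, $k_1=0$ and $k_3=\min\rho$. Then $0\le\rho-k_3\le\rho/2\le\ell/\tau\le\rho$. ∎

Propositions 1, 3 and 4 together prove Table I.

## IV. Voltage-only control of unrestricted order

Proposition 1 excludes every voltage-only controller of the form (3). This section finds what linear controllers of infinite order can achieve.

Take the linearized model with a stiff port. Let $u=-K(s)e_2$, where $K$ is meromorphic in $\operatorname{Re}s>0$ and $K(\bar s)=\overline{K(s)}$. The transfer function from $d_2$ to $e_2$ is

$$T=\frac1{Y+g+Cs+W},\qquad Y=\frac{1/E+K}{z}.$$

Call $K$ *admissible* if $T$ is bounded in $\operatorname{Re}s>0$ for each converter in $\Theta$ and each choice of $C,L_2,R_2>0$.

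Put $s_0=j\omega_1$. Let $\theta\pm\delta/2$ be the extreme values on $\Theta$ of $\arg z(s_0)=\arctan(\omega_1L_1/r)$. By Assumption 1, $0<\delta<\pi/2$. Set

$$\beta=1-\delta/\pi .$$

**Proposition 5.** Under Assumption 1, let $e_2$ be the response of the linearized loop, from rest, to $d_2=\cos\omega_1t$.

(a) For every admissible $K$, every converter in $\Theta$ and all $C,L_2,R_2$, we have $\limsup_{t\to\infty}t^\beta|e_2(t)|>0$.

(b) There is an admissible $K$ such that $e_2(t)=O(t^{-\beta})$ for every converter in $\Theta$ and all $C,L_2,R_2$.

*Proof:* Below, $c$ denotes positive constants. The Laplace transform of the response is $\hat e_2=T(s)\,s/(s^2+\omega_1^2)$.

(a) *Step 1: positive realness.* Fix a converter and put $f=Y+g$. For $\operatorname{Re}s>0$, as the circuit varies, $Cs+W(s)$ takes every value $w$ with $|\arg w|<|\arg s|$. For real $s$ it takes every positive value. By admissibility, $-f(s)$ is none of these values. In particular, $f$ omits the negative real axis.

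If $f$ is constant, it is real and nonnegative. Otherwise, by the open mapping theorem, $f$ has no zeros or poles. Then $\arg f$ is a bounded harmonic function with $|\arg f(s)|\le\pi-|\arg s|$. The maximum principle for bounded harmonic functions, which permits the exceptional boundary points $0$ and $\infty$, gives $|\arg f|\le\pi/2$. In both cases $\operatorname{Re}f\ge0$.

*Step 2: a sector for the controller.* By Step 1, $\operatorname{Re}(K/z)$ is bounded below. Near $s_0$, $\operatorname{Re}(1/z)$ is bounded away from zero. So for a large constant $k_0$, the function $G=K+k_0$ satisfies $\operatorname{Re}(G/z)>0$ near $s_0$ in the right half-plane, for both extreme converters. Intersecting these two conditions gives

$$|\arg(e^{-j\theta}G(s))|\le\beta\pi/2+c\,|s-s_0|. \tag{12}$$

*Step 3: growth.* For small $\sigma>0$, consider the disc with centre $s_0+\sqrt\sigma$ and radius $\sqrt\sigma$. By (12), $\phi=(e^{-j\theta}G)^{1/\beta_\sigma}$ has positive real part on this disc, for some $\beta_\sigma=\beta+O(\sqrt\sigma)$. The Schwarz–Pick lemma at the point $s_0+\sigma$ gives

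$$\Big|\frac{\phi'}{\phi}\Big|\le\frac{2\sqrt\sigma}{\sigma-(\sqrt\sigma-\sigma)^2}=\frac1{\sigma(1-\sqrt\sigma/2)} .$$

Hence $|G'/G|(s_0+\sigma)\le\beta/\sigma+O(\sigma^{-1/2})$. Integration gives $|K(s_0+\sigma)|\le c\,\sigma^{-\beta}$.

It follows that $|T(s_0+\sigma)|\ge c\,\sigma^\beta$ and $|\hat e_2(s_0+\sigma)|\ge c\,\sigma^{\beta-1}$ for small $\sigma$. If $e_2(t)=o(t^{-\beta})$, then

$$|\hat e_2(s_0+\sigma)|\le\int_0^\infty e^{-\sigma t}|e_2(t)|\,dt=o(\sigma^{\beta-1}),$$

which is a contradiction.

(b) Using the principal branch, define

$$\Gamma(s)=\frac{e^{j\theta}}{(s-s_0)^{\beta}}\cdot\frac{\omega_1}{s-s_0+\omega_1},\qquad K(s)=\varepsilon\big[\Gamma(s)+\overline{\Gamma(\bar s)}\big].$$

This is a causal convolution with a real kernel. In the closed right half-plane, $\Gamma\bar z$ is bounded away from the point $s_0$. Near $s_0$,

$$\Gamma\bar z=e^{j\theta}(s-s_0)^{-\beta}\,\overline{z(s_0)}+O(|s-s_0|^{1-\beta}).$$

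The argument of the leading term has modulus at most $\delta/2+\beta\pi/2=\pi/2$. Hence $\operatorname{Re}(\Gamma\bar z)\ge-c$, uniformly over $\Theta$. The conjugate term obeys the same bound, so

$$|z|^2\operatorname{Re}Y\ge\rho/E-2\varepsilon c .$$

For small $\varepsilon>0$ this is nonnegative on all of $\Theta$. Then $\operatorname{Re}(1/T)\ge g$, and $K$ is admissible.

Near $s_0$, we have $1/T=(s-s_0)^{-\beta}\phi_1+\phi_2$, with $\phi_1,\phi_2$ analytic and $\phi_1(s_0)\ne0$. Therefore

$$\hat e_2=O(|s-s_0|^{\beta-1}),\qquad \hat e_2'=O(|s-s_0|^{\beta-2}),$$

and likewise near $-s_0$. Elsewhere on the imaginary axis $\hat e_2$ is smooth. At infinity, both $\hat e_2$ and $\hat e_2'$ are $O(|s|^{-2})$. The inversion contour can thus be moved to the axis:

$$e_2(t)=\frac1{2\pi}\int_{-\infty}^{\infty}\hat e_2(j\omega)\,e^{j\omega t}\,d\omega .$$

The intervals $|\omega\mp\omega_1|<1/t$ contribute $O(t^{-\beta})$. On the remainder, one integration by parts gives $O(t^{-1}\cdot t^{1-\beta})=O(t^{-\beta})$. ∎

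**Remark 4.** Fractional-order resonant terms have been proposed before as a design tool [18]. Proposition 5 identifies the order that the tolerance imposes. Since $\beta<1$, the lower bound on $|\hat e_2(s_0+\sigma)|$ also shows that $\int_0^\infty|e_2|\,dt=\infty$ for every admissible $K$. With the inductor current measured, (6) gives exponential decay.

## V. Numerical illustration

The values below are evaluations of formulas. No simulation or experiment is reported, and no proof depends on them. The circuit data are those of [1]: $E=30$ V, $L_1=110\ \mu$H, $r=0.15\ \Omega$, $C^0=1200\ \mu$F, $R=5\ \Omega$, $P=20$ W, $R_2=20\ \Omega$ and $v_\star=20$ V.

**Case 1: two copies.** Take $N=1$, $\omega_1=100$ rad/s and $\gamma=50\ \mathrm s^{-1}$. Let $\bar\ell$ and $\bar\rho$ be twice their nominal values. Then (7) holds for $k\ge0.017\ \mathrm A^{-1}$, and the radius in (8) is 15 V. The controller has five states. An AESC that models the same disturbances in all three channels has eleven.

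**Case 2: the AESC.** Take the experimental version and gains of [1], neglect $L_2$, and put $C=C^0+\lambda$ and $r'=r+67.5L_1$, in SI units. Apart from two stable observer modes, the characteristic polynomial is

$$(s+100)\big[s(L_1s+r')(C^0s+0.2)+s+67.5\big]+\lambda s^3(L_1s+100L_1+r').$$

The Routh–Hurwitz test fails for $\lambda$ above approximately $0.14$ F. This is far above the nominal capacitance, but within the range of a supercapacitor bank.

**Case 3: voltage only.** With tolerances of ±20% on $L_1$ and $r$, the exponent $\beta$ is about $0.98$ at 100 rad/s and about $0.90$ at 100 Hz.

## VI. Conclusion

For a buck converter with parameter tolerance, exact rejection of sinusoids and stability for all capacitances and lines can be had together, at a price that depends on the sensors. Among smooth time-invariant controllers with local exponential stability, each sinusoid must appear twice in the controller, unless the line current is measured and the port is stiff. A dual-loop controller meets this bound and keeps the energy shaping estimate of the domain of attraction for the unsaturated model. With the voltage alone, linear control of the linearized model gives at best the rate $t^{-(1-\delta/\pi)}$.

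The following questions are left open.

- Can a time-varying or nonsmooth controller use fewer states?
- How much gain does a controller with one copy need on a given bounded range of circuits?
- What is the least order for wide tolerances at a stiff port, when only the voltage and the line current are measured?
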